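\documentclass[onecolumn,prx,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Snapshot Recovery in Quantum Machine Learning: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradients shared during the training of a variational quantum circuit can expose its input. The main theorem of Heredge \emph{et al.} (arXiv:2405.08801) asserts that one gradient vector suffices to compute the input's \emph{snapshot}, its projection onto the dynamical Lie algebra $\g$, whenever the observable lies in $\g$ and the circuit has at least $\dim\g$ parameters. We show that this statement is false, so it has no proof as written. We then give a short proof of a corrected theorem. One Gram--Schmidt pass extracts, in polynomial time, everything that any collection of gradients reveals. With $\dim\g$ rounds at random parameters it returns the whole snapshot, under two explicit conditions, neither of which can be omitted. We also correct the companion theorem on inverting snapshots of local Pauli encodings, and prove it by a dimension count in place of Gr\"obner basis computation.
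\end{abstract}
\maketitle

\section{Introduction}

In distributed learning, clients keep their data and share gradients. For classical networks this often fails to protect the data \cite{zhu}. For variational quantum circuits (VQCs), Kumar \emph{et al.} argued that expressive encodings obstruct gradient inversion \cite{kumar}, while Papadopoulos \emph{et al.} gave a numerical attack on trainable models \cite{papa}.

Heredge \emph{et al.} \cite{source} divide an attack into two stages. A \emph{weak} breach computes a snapshot from gradients, and a \emph{strong} breach computes the input from the snapshot. Their main result, Theorem~2 (Snapshot Recovery), concerns the first stage, and their Theorem~4 concerns the second.\footnote{Statements and numbering refer to the arXiv text of May 2024. We have not compared the journal version.} Later work on defenses takes both as its threat model \cite{dyloc}.

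The only proof of the recovery theorem known to us is the original one. It builds a basis of $\g$, the structure constants, and the derivatives of the adjoint representation. It then solves $D\geq\dim\g$ linear equations in $\dim\g$ unknowns. The independence of these equations is not checked, and their rank is in fact always less than $\dim\g$. The conclusion itself fails (Proposition~\ref{prop:false}). \emph{We therefore do not prove the theorem as printed. We disprove it and prove a corrected version}, Theorem~\ref{thm:recovery}.

The simplification is to let the gradients supply the basis. Each gradient entry is the expectation value of a known element of $\g$. Orthonormalizing these elements, with their expectation values carried along, produces a basis and the snapshot together. No Lie closure, structure constants or separate linear solve are needed. One paragraph replaces the original proof, and three more settle the question of rank. Table~\ref{tab:summary} lists the results.

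\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Available data} & \textbf{Further requirements} & \textbf{Outcome}\\
\hline\hline
One gradient vector & $D\geq\dim\g$ & Recovery can be impossible (Prop.~\ref{prop:false})\\
Any gradient vectors & None & All the information they contain (Thm.~\ref{thm:recovery})\\
$\dim\g$ random rounds & None & Model output up to a constant (Cor.~\ref{cor:weak})\\
$\dim\g$ random rounds & Full ansatz, nondegenerate observable & Whole snapshot (Thm.~\ref{thm:recovery})\\
Snapshot & Local Pauli encoding & All isolated preimages (Thm.~\ref{thm:inversion})\\
\hline
\end{tabular}
\caption{Results under the standing assumptions of Sec.~\ref{sec:framework}. All the algorithms run in polynomial time.}
\label{tab:summary}
\end{table}

Several ingredients are known. The linear relation between gradients and snapshots is from \cite{source} and rests on Lie-algebraic simulation \cite{somma,goh}. Leipold studies the invariant subspace generated by an observable \cite{leipold}, a close relative of the space $K$ below. Nguyen \emph{et al.} express the rank of the map $\bt\mapsto U^\dagger OU$ through the stabilizer of the observable \cite[Thm.~3.6]{nguyen}. Their formula, obtained in a study of conservation laws, also implies Proposition~\ref{prop:false}(i). Our inversion argument combines elimination by algebraic dependence \cite{perron,jelonek} with Canny's device of taking the lowest-order coefficient of a perturbation \cite{canny}. The complexity it achieves is also available from general algorithms of real algebraic geometry \cite{bpr}. What we add there is a short direct argument.

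Section~\ref{sec:framework} fixes the setting. Sections~\ref{sec:recovery} and \ref{sec:inversion} treat recovery and inversion. Section~\ref{sec:discussion} discusses the hypotheses and the consequences for privacy.

\section{General Framework}\label{sec:framework}

\subsection{Variational Quantum Circuits}

An input $\x\in\mathbb{R}^d$ is encoded in an $n$-qubit state $\rho(\x)$. Given traceless Hermitian generators $H_1,\dots,H_D$ and an observable $O$, put
\begin{equation}
U(\bt)=e^{-i\theta_1H_1}\cdots e^{-i\theta_DH_D},\qquad
O_{\bt}=U(\bt)^\dagger O\,U(\bt),\qquad
y_{\bt}(\x)=\Tr(O_{\bt}\,\rho(\x)).
\end{equation}
With $L_kA=i[H_k,A]$ we have $O_{\bt}=e^{\theta_DL_D}\cdots e^{\theta_1L_1}O$. Hence the gradient entries $C_j=\partial y_{\bt}/\partial\theta_j$ are
\begin{equation}\label{eq:grad}
C_j=\Tr\big(M_j(\bt)\rho(\x)\big),\qquad
M_j(\bt):=\partial_jO_{\bt}
=e^{\theta_DL_D}\cdots\big(L_je^{\theta_jL_j}\big)\cdots e^{\theta_1L_1}O .
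\end{equation}

\subsection{Lie Theoretic Framework}

We represent the dynamical Lie algebra (DLA) by Hermitian operators. Thus $\g$ is the smallest real space that contains the $H_k$ and is closed under $i[\cdot,\cdot]$. We assume $\g\neq0$ and use the inner product $\Tr(AB)$. Let $\mathcal{G}$ be the connected Lie group generated by the $e^{iH}$ with $H\in\g$. The DLA is the orthogonal sum of its center and its simple ideals \cite{fontana}.

We keep the two standing assumptions of \cite{source}.

\begin{definition}[Lie Algebra Supported Ansatz \cite{fontana}]
The model is a LASA if $O\in\g$.
\end{definition}

\begin{definition}[Slow Pauli Expansion \cite{source}]
Every generator, and every nested commutator of at most $\dim\g$ generators, has $\mathrm{poly}(\dim\g)$ terms in the Pauli basis.
\end{definition}

The span of the nested commutators of length at most $r$ grows strictly with $r$ until it equals $\g$. So $\g$ has a basis of commutators of length at most $\dim\g$, and a single set of $\mathrm{poly}(\dim\g)$ Pauli strings supports all of $\g$. Sums, brackets and inner products in $\g$ therefore cost $\mathrm{poly}(n,\dim\g)$ operations on sparse Pauli expansions.

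The next two conditions are assumed only where stated.

\begin{definition}[Full Ansatz]
The ansatz is \emph{full} if $\{U(\bt):\bt\in\mathbb{R}^D\}$ contains a nonempty open subset of $\mathcal{G}$.
\end{definition}

This is the geometric form of the parameter count $D\geq\dim\g$. For example, by the inverse function theorem it holds with $D=\dim\g$ when the generators form a basis of $\g$.

\begin{definition}[Nondegenerate Observable]
The observable is \emph{nondegenerate} if $\g$ has trivial center and $O$ has a nonzero component in each simple ideal. For simple $\g$ this just says $O\neq0$.
\end{definition}

\subsection{Input Recoverability Definitions}

\begin{definition}[Snapshot Recovery \cite{source}]
A \emph{snapshot} is the vector $\big(\Tr(B_\alpha\rho(\x))\big)_\alpha$ for some orthonormal basis $\{B_\alpha\}$ of $\g$. Recovering it means computing it to any requested accuracy $\epsilon>0$ from the gradients, the parameters, and the Pauli expansions of $O$ and the $H_k$.
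\end{definition}

A \emph{round} reveals a parameter vector $\bt^{(t)}$ and the gradient $C^{(t)}\in\mathbb{R}^D$ at that vector. The input $\x$ is the same in all rounds. We call the rounds \emph{random} if each $\bt^{(t)}$ has a probability density conditionally on the earlier rounds. Examples are independent uniform initializations, and gradient descent with arbitrarily small Gaussian noise added to the parameters.

As in \cite{source}, gradients and real arithmetic are exact, and exponentiating a matrix has cost polynomial in its size. A bound $\mathrm{poly}(\dim\g)$ presupposes $n,D\leq\mathrm{poly}(\dim\g)$, since the circuit must be read. We display the dependence on $n$ and $D$.

\section{Snapshot Recovery}\label{sec:recovery}

\subsection{Obstruction to Recovery from One Round}

Theorem~2 of \cite{source} claims that one round permits snapshot recovery in time $\mathrm{poly}(\dim\g)$ whenever $D\geq\dim\g$. The rows of its linear system are the coordinate vectors of $M_1(\bt),\dots,M_D(\bt)$.

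\begin{proposition}\label{prop:false}
(i) For every LASA and every $\bt$, the operators $M_j(\bt)$ fail to span $\g$.

(ii) For every $n$ there is a LASA with slow Pauli expansion and $D=\dim\g=3n$ that has the following property. For every $\bt$, almost every input is one of $2^n$ inputs with equal gradients and pairwise different snapshots.
\end{proposition}

\begin{proof}
(i) Differentiating $\Tr(O_{\bt}^2)=\Tr(O^2)$ shows that every $M_j(\bt)$ is orthogonal to $O_{\bt}\in\g$. If $O=0$, all the $M_j$ vanish.

(ii) Take the generators $\mathsf{X}_q,\mathsf{Y}_q,\mathsf{Z}_q$ for $q=1,\dots,n$, and $O=\sum_q\mathsf{Z}_q$. Encode $\x\in\mathbb{R}^{2n}$ as $\bigotimes_qR_{\mathsf Z}(x_{2q})R_{\mathsf Y}(x_{2q-1})|0\rangle$, which reaches every pure product state. Up to normalization and choice of basis, the snapshot is the list of Bloch vectors $r_1,\dots,r_n$.

The output is $y_{\bt}=\sum_qu_q(\bt)\cdot r_q$ with unit vectors $u_q(\bt)\in\mathbb{R}^3$. Since $\partial_ju_q\perp u_q$, reflecting any of the $r_q$ in the plane $u_q^\perp$ leaves the gradient at $\bt$ unchanged. For almost every $\x$ no $r_q$ lies in its plane, and the $2^n$ choices of reflections give distinct lists.
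\end{proof}

In (ii) an attacker receives identical data for different snapshots. For small $\epsilon$, recovery is therefore impossible at any computational cost. This example even has a full ansatz and a nondegenerate observable.

\subsection{Snapshot Recovery Algorithm}

Define the subspaces of $\g$ seen in $T$ rounds and in all possible rounds:
\begin{equation}
W_T=\spn\{M_j(\bt^{(t)}):j\leq D,\ t\leq T\},\qquad
W=\spn\{M_j(\bt):j\leq D,\ \bt\in\mathbb{R}^D\}.
\end{equation}

\begin{algo}[Snapshot Recovery]\label{alg:recovery}
Start with an empty list of pairs. For each $t\leq T$ and $j\leq D$:
\begin{enumerate}
\item Set $(M,c)=\big(M_j(\bt^{(t)}),C_j^{(t)}\big)$, using Eq.~\eqref{eq:grad}.
\item For each listed pair $(B,b)$, subtract $\Tr(BM)\cdot(B,b)$ from $(M,c)$.
\item If $M\neq0$, append $(M,c)/\sqrt{\Tr M^2}$ to the list.
\end{enumerate}
Return the list.
\end{algo}

\begin{theorem}[Snapshot Recovery]\label{thm:recovery}
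For a LASA with slow Pauli expansion and any $T\geq1$ rounds, Algorithm~\ref{alg:recovery} takes $\mathrm{poly}(n,D,T,\dim\g)$ operations. It returns an orthonormal basis $\{B_\alpha\}$ of $W_T$ together with the exact values $\Tr(B_\alpha\rho(\x))$. Moreover:
\begin{enumerate}
\item[(a)] If $W_T=\g$, the output is the snapshot. Otherwise two density matrices with different snapshots have the same gradients at $\bt^{(1)},\dots,\bt^{(T)}$.
\item[(b)] If the rounds are random and $T\geq\dim\g$, then $W_T=W$ with probability one.
\item[(c)] If the ansatz is full and the observable is nondegenerate, then $W=\g$.
\end{enumerate}
In particular, under the conditions of (c), $\dim\g$ random rounds yield the snapshot with probability one in $\mathrm{poly}(n,D,\dim\g)$ operations.
\end{theorem}

\begin{proof}
On the operators, the algorithm is Gram--Schmidt. The relation $c=\Tr(M\rho(\x))$ holds in Step~1 and is linear, so Steps~2 and 3 preserve it. This proves correctness. Every operator that arises lies in $\g$, so for the cost it remains only to apply $e^{\theta L_k}$ to some $A\in\g$. This is the usual Krylov computation \cite{saad}: orthonormalize $A,L_kA,L_k^2A,\dots$ until they become dependent, which takes at most $\dim\g$ steps, and exponentiate the matrix of $L_k$ on their span.

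(a) The first claim is the definition of a snapshot. For the second, take a nonzero $A\in\g$ orthogonal to $W_T$, and the states $2^{-n}I\pm\delta A$ with $\delta>0$ small.

(b) Put $W_0=0$. If $W_t\neq W$, take a nonzero $A\in W$ orthogonal to $W_t$. Since $A\in W$, for some $j$ the real-analytic function $\bt\mapsto\Tr(AM_j(\bt))$ is not identically zero. The zero set of such a function has Lebesgue measure zero \cite{mityagin}. Hence $M_j(\bt^{(t+1)})\notin W_t$ almost surely. The dimension thus increases in every round until it reaches $\dim W\leq\dim\g$.

(c) Let $K=\spn\{U^\dagger OU-V^\dagger OV:U,V\in\mathcal{G}\}\subseteq\g$. This space is invariant under conjugation by $\mathcal{G}$. By differentiation, it is an ideal and contains $i[H,O]$ for all $H\in\g$. Each simple ideal has trivial center and carries a nonzero component of $O$, so it contains an $H$ with $i[H,O]\neq0$. Therefore $K$ meets every simple ideal nontrivially, and $K=\g$. Now let $A\in\g$ be orthogonal to $W$. Then $\Tr(AO_{\bt})$ is constant in $\bt$. The analytic function $U\mapsto\Tr(AU^\dagger OU)$ is thus constant on an open subset of the connected group $\mathcal{G}$, and hence on all of it. So $A\perp K$, and $A=0$.
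\end{proof}

The algorithm discards nothing, because the observed gradients are known linear combinations of its output. By (a), it succeeds whenever the linear gradient equations determine the snapshot. This is the situation that the proof in \cite{source} tacitly assumes.

\section{Snapshot Invertibility}\label{sec:inversion}

Theorem~4 of \cite{source} concerns a tensor factor $\rho_J$ of the encoded state that depends on $m=\mathcal{O}(1)$ input coordinates, written here as $x=(x_1,\dots,x_m)$. Each coordinate enters through at most $R=\mathrm{poly}(n)$ Pauli rotations $e^{-ix_lP/2}$. A set $S$ of $\mathrm{poly}(n)$ snapshot components involves this factor alone, which gives equations
\begin{equation}\label{eq:system}
f_k(x)=e_k\quad(k\in S),\qquad f_k(x)=\Tr(B_k\rho_J(x)).
\end{equation}
The attacker can evaluate the $f_k$, classically or with a quantum device. As in that theorem, evaluation errors are ignored. Each rotation contributes factors $e^{\pm ix_l/2}$ to the ket and to the bra, so $f_k$ is a real trigonometric polynomial of degree at most $R$ in each variable \cite{schuld}.

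The theorem claims that $x$ can be recovered if $|S|\geq m$. This count is also insufficient. For $\g=\mathfrak{su}(2)$, the state $R_{\mathsf X}(x_1)R_{\mathsf X}(x_2)|0\rangle$ generically has two nonzero snapshot components, yet it depends only on $x_1+x_2$. We drop the count and recover every \emph{isolated} solution.

Let $\mathcal{Z}\subseteq(\mathbb{R}/2\pi\mathbb{Z})^m$ be the solution set of Eq.~\eqref{eq:system}. We use the distance given by $\dist(x,x')^2=\sum_l(2-2\cos(x_l-x_l'))$, which is within a factor $\pi/2$ of the Euclidean distance modulo $2\pi$. Put $N=(4R(m+1))^m$. For a multi-index $a$, write $v^a=\prod_lv_l^{a_l}$ and $|a|=\sum_la_l$.

\begin{algo}[Snapshot Inversion for Local Pauli Encodings]\label{alg:inversion}
\leavevmode
\begin{enumerate}
\item Interpolate each $f_k$ on the uniform grid of $(2R+1)^m$ points. Form $F=\sum_{k\in S}(f_k-e_k)^2$.
\item For each $l\leq m$, solve a homogeneous linear system to find real polynomials $q_a$ of degree less than $N$, not all zero, such that
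\begin{equation}\label{eq:relation}
\sum_{a\in\{0,\dots,N-1\}^m}(\nabla F(x))^a\,q_a(\cos x_l)=0\qquad\text{for all }x.
\end{equation}
Let $p_l$ be a nonzero $q_a$ with $|a|$ least.
\item Approximate, to distance less than $\epsilon$, each point of the finite set $\Gamma=\{x:p_l(\cos x_l)=0\text{ for all }l\}$.
\item Return those approximations that are at distance less than $\epsilon$ from a point of $\Gamma\cap\mathcal{Z}$.
\end{enumerate}
\end{algo}

\begin{theorem}[Snapshot Inversion]\label{thm:inversion}
For fixed $m$, Algorithm~\ref{alg:inversion} takes $\mathrm{poly}(n,\log(1/\epsilon))$ operations and evaluations. Every returned point is within $\epsilon$ of $\mathcal{Z}$, and every isolated point of $\mathcal{Z}$ is within $\epsilon$ of a returned point. In particular, the input is recovered up to periodicity whenever Eq.~\eqref{eq:system} determines it up to periodicity.
\end{theorem}

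\begin{proof}
\emph{The relation exists.} Consider the $N^{m+1}$ functions $(\nabla F)^a\cos^bx_l$ with all exponents less than $N$. They are trigonometric polynomials of degree at most $2R(m+1)(N-1)$ in each variable. They therefore lie in a space of dimension
\begin{equation}
\big(4R(m+1)(N-1)+1\big)^m<\big(4R(m+1)N\big)^m=N^{m+1},
\end{equation}
and are linearly dependent.

\emph{Isolated solutions lie in $\Gamma$.} Let $x^*$ be the only zero of $F\geq0$ in a closed ball centered at $x^*$ in $\mathbb{R}^m$. Fix $v\in\mathbb{R}^m$. For $t>0$, let $x(t)$ minimize $F(x)-t\,v\cdot x$ on the ball. Then $F(x(t))\leq t\,v\cdot(x(t)-x^*)$, so by compactness $x(t)\to x^*$ as $t\to0$. For small $t$ the minimizer is thus interior, and $\nabla F(x(t))=tv$. Substitute $x(t)$ into Eq.~\eqref{eq:relation} and divide by $t^r$, where $r$ is the least $|a|$ with $q_a\neq0$. Letting $t\to0$ gives
\begin{equation}
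\sum_{|a|=r}v^a\,q_a(\cos x_l^*)=0 .
\end{equation}
This holds for every $v$, so each coefficient vanishes. In particular $p_l(\cos x_l^*)=0$. Both accuracy claims now follow from Steps~3 and 4.

\emph{Cost.} Steps~1 and 2 are linear algebra of polynomial size. For Step~3, note that $|\Gamma|\leq(2N)^m$. Bisection with Sturm sequences finds the roots of $p_l$ in $[-1,1]$ to accuracy $\delta$ in $\mathrm{poly}(N,\log(1/\delta))$ operations \cite{bpr}. Since $\arccos$ is H\"older continuous with exponent $1/2$, some $\delta=\Theta(\epsilon^2/m)$ suffices.

Step~4 can be done exactly by Hermite's root count \cite[Ch.~2, Thm.~5.2]{clo}. That theorem states that if a quotient $\mathcal{A}$ of a real polynomial ring by an ideal is finite dimensional, then the signature $\sigma(w)$ of the quadratic form $u\mapsto\operatorname{tr}(\text{multiplication by }wu^2)$ on $\mathcal{A}$ is the sum of $\operatorname{sign}w$ over the real zeros of the ideal. In the variables $c_l=\cos x_l$ and $s_l=\sin x_l$, take the ideal generated by all $p_l(c_l)$ and $s_l^2+c_l^2-1$. Its real zeros are $\Gamma$, and $\mathcal{A}$ has the explicit basis $\prod_lc_l^{\alpha_l}s_l^{\beta_l}$ with $\alpha_l<\deg p_l$ and $\beta_l\leq1$. For an approximation $x'$, put $h=\epsilon^2-\dist(\cdot,x')^2$. The number of points of $\Gamma$ with $F=0$ and $h>0$ is
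\begin{equation}
\tfrac12\big[\sigma(h)+\sigma(h^2)-\sigma(Fh)-\sigma(Fh^2)\big].
\end{equation}
Each signature is found by symmetric Gaussian elimination on a matrix of size at most $(2N)^m$.
\end{proof}

This proof needs neither Buchberger's algorithm, nor degree bounds for Gr\"obner bases, nor back substitution. It also allows the system to have infinitely many complex solutions.

\section{Discussion}\label{sec:discussion}

\subsection{Role of the Hypotheses}

None of the additions needed for recovery of the whole snapshot can simply be removed.

\emph{Several rounds.} No constant number suffices in general. We have $M_j=i[\tilde H_j,O_{\bt}]$ with $\tilde H_j=iU^\dagger\partial_jU\in\g$, so one round contributes at most $\dim[\g,O]$ dimensions. For $n\geq3$, take the algebra $\mathfrak{so}(2n)$ of quadratic Majorana operators and $O=i\gamma_1\gamma_2$. Exactly $4n-4$ of the $n(2n-1)$ basis elements $i\gamma_a\gamma_b$ fail to commute with $O$. Hence $W_T=\g$ requires $T>n/2$.

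\emph{Randomness.} Noiseless gradient descent does not suffice for all states. Every eigenstate of $O_{\bt^{(1)}}$ has zero gradient, so the parameters never move and all these states produce the same gradients.

\emph{Nondegeneracy.} Conjugation by $\mathcal{G}$ fixes the center and preserves each simple ideal. Hence $W$ is orthogonal to the center and to every simple ideal in which $O$ has no component. For a full ansatz, nondegeneracy is therefore equivalent to $W=\g$.

\emph{Fullness.} The count $D\geq\dim\g$ cannot replace it. With $(H_1,H_2,H_3)=(\mathsf{Z},\mathsf{Z},\mathsf{X})$ and $O=\mathsf{Z}$, we have $D=\dim\g=3$ but $W=\spn\{\mathsf{Y},\mathsf{Z}\}$.

\subsection{Consequences for Trainability and Privacy}

Heredge \emph{et al.} argue that a small DLA, which favors trainability \cite{fontana}, also lets an attacker train the model without the data. With several rounds this conclusion survives, and it needs neither fullness, nor nondegeneracy, nor $D\geq\dim\g$.

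\begin{corollary}\label{cor:weak}
Consider a LASA with slow Pauli expansion and $D,\dim\g\leq\mathrm{poly}(n)$. After $\dim\g$ random rounds, with probability one, an attacker can compute $\nabla_{\bt}y_{\bt}(\x)$ and $y_{\bt}(\x)-y_{\mathbf 0}(\x)$ at any $\bt$ in $\mathrm{poly}(n)$ operations.
\end{corollary}

\begin{proof}
The operators $M_j(\bt)$ and $O_{\bt}-O=\int_0^1\sum_j\theta_jM_j(s\bt)\,ds$ lie in $W$. Expand them in the basis returned by Algorithm~\ref{alg:recovery}, which spans $W$ by Theorem~\ref{thm:recovery}(b).
\end{proof}

Two limits of these results should be noted. Like the claims they replace, they assume exact data, and we prove no bound on sensitivity to shot noise. Also, the negative results concern guarantees that are independent of the encoding. Knowledge of a particular encoding may let an attacker succeed with fewer rounds.

\section{Conclusion}

One gradient vector does not in general determine the snapshot, so the recovery theorem of \cite{source} needs correction. For a full ansatz and a nondegenerate observable, $\dim\g$ random rounds do determine it, and Gram--Schmidt computes it. For local Pauli encodings, a dimension count then locates every isolated preimage within the running time originally claimed.

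\begin{thebibliography}{99}
\bibitem{zhu} L. Zhu, Z. Liu, and S. Han, ``Deep leakage from gradients,'' NeurIPS (2019).
\bibitem{kumar} N. Kumar \emph{et al.}, ``Expressive variational quantum circuits provide inherent privacy in federated learning,'' arXiv:2309.13002.
\bibitem{papa} G. Papadopoulos \emph{et al.}, ``A numerical gradient inversion attack in variational quantum neural-networks,'' arXiv:2504.12806.
\bibitem{source} J. Heredge, N. Kumar, D. Herman, S. Chakrabarti, R. Yalovetzky, S. H. Sureshbabu, C. Li, and M. Pistoia, ``Prospects of privacy advantage in quantum machine learning,'' arXiv:2405.08801. Journal version: ``Characterizing privacy in quantum machine learning,'' npj Quantum Inf. \textbf{11}, 80 (2025).
\bibitem{dyloc} C. Zhang, T. Shang, C. Guo, and R. He, ``DyLoC: A dual-layer architecture for secure and trainable quantum machine learning under polynomial-DLA constraint,'' arXiv:2512.00699.
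\bibitem{somma} R. Somma, H. Barnum, G. Ortiz, and E. Knill, ``Efficient solvability of Hamiltonians and limits on the power of some quantum computational models,'' Phys. Rev. Lett. \textbf{97}, 190501 (2006).
\bibitem{goh} M. L. Goh, M. Larocca, L. Cincio, M. Cerezo, and F. Sauvage, ``Lie-algebraic classical simulations for quantum computing,'' arXiv:2308.01432.
\bibitem{leipold} H. Leipold, ``Dynamic observable subspaces: Fast simulation of observable quantum dynamics,'' arXiv:2609.09806.
\bibitem{nguyen} V. Nguyen, T. Dao, H. Ta, N. Ho, and T. Q. Dam, ``Conservation laws in parameterized quantum circuits: Complete characterizations and rank separation,'' arXiv:2612.38417.
\bibitem{perron} O. Perron, \emph{Algebra I: Die Grundlagen} (de Gruyter, 1927).
\bibitem{jelonek} Z. Jelonek, ``On the effective Nullstellensatz,'' Invent. Math. \textbf{162}, 1 (2005).
\bibitem{canny} J. Canny, ``Generalised characteristic polynomials,'' J. Symbolic Comput. \textbf{9}, 241 (1990).
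\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. (Springer, 2006).
\bibitem{fontana} E. Fontana \emph{et al.}, ``The adjoint is all you need: Characterizing barren plateaus in quantum ans\"atze,'' arXiv:2309.07902.
\bibitem{saad} Y. Saad, ``Analysis of some Krylov subspace approximations to the matrix exponential operator,'' SIAM J. Numer. Anal. \textbf{29}, 209 (1992).
\bibitem{mityagin} B. S. Mityagin, ``The zero set of a real analytic function,'' Math. Notes \textbf{107}, 529 (2020).
\bibitem{schuld} M. Schuld, R. Sweke, and J. J. Meyer, ``Effect of data encoding on the expressive power of variational quantum-machine-learning models,'' Phys. Rev. A \textbf{103}, 032430 (2021).
\bibitem{clo} D. Cox, J. Little, and D. O'Shea, \emph{Using Algebraic Geometry}, 2nd ed. (Springer, 2005).
\end{thebibliography}
\end{document}
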